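# Three Rates for Distance-based Dimension Reduction: The Price of Unbounded Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S²D²R method of Ni, Yu, Ko and Huo estimates the *target subspace* of $X\in\mathbb R^p$. This is the orthogonal complement of $\{u:u^TX\perp\!\!\!\perp Y\}$, a set that is assumed to be linear. Their analysis gives consistency and takes $X$ to be bounded as a simplification. For $p\ge2$, we determine the best pointwise rate at which any method can estimate this subspace from $N$ observations. Fix $0<\alpha<1$ and suppose that $\mathbb E\exp(c\|X\|^\alpha)<\infty$ for some $c>0$. If $X$ is bounded, the optimal rate is $N^{-1/2}$. If $X$ may be unbounded in one unknown direction, it is exactly $\log\log N/\log N$. With two unbounded directions, consistent estimators exist, but each is arbitrarily slow on some fixed distribution, even when both marginals are known. Carleman's moment condition restores the rate $N^{-1/2}$. For densities with a regular radial envelope, we find the exact threshold between this rate and no rate.

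## 1 Introduction

This paper determines how far the convergence theory of *Sequential and Simultaneous Distance-based Dimension Reduction* (S²D²R; Ni, Yu, Ko and Huo, 2019, cited below as [NYKH]) can be improved. For random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, the *independence set* and the *target subspace* are
$$\mathcal I_X=\{u\in\mathbb R^p:u^TX\perp\!\!\!\perp Y\},\qquad \mathcal S_X=\mathcal I_X^\perp .$$
S²D²R assumes that $\mathcal I_X$ is linear and estimates $\mathcal S_X$ by optimizing distance covariance (dCov) one direction at a time. Its consistency proofs use a uniform $N^{-1/2}$ bound for empirical dCov, proved for bounded data.

One might expect a rate for the subspace to follow, and to survive by truncation when the tails decay quickly. We show that it depends on the number of directions in which $X$ is unbounded. For tails of order $\exp(-c\|x\|^\alpha)$ and $p\ge2$, the optimal pointwise rates are as follows.

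| Unbounded directions allowed | $0<\alpha<1$ | $\alpha\ge1$ |
|---|---|---|
| none | $N^{-1/2}$ | $N^{-1/2}$ |
| one, unknown | $\log\log N/\log N$ | $N^{-1/2}$ |
| two or more | consistency, but no rate | $N^{-1/2}$ |

"Pointwise" means that the distribution is fixed as $N$ grows, as in the consistency theorems of [NYKH]. Constants in our upper bounds may depend on the distribution. Each lower bound exhibits a single distribution on which a given estimator fails for infinitely many $N$.

### 1.1 Existing Guarantees for Distance-based Dimension Reduction

Theorems 3.5 and 3.6 of [NYKH] state consistency when the estimated dimension is correct. The bounds in their Section 3.2 concern the classification of directions lying in $\mathcal I_X$ or in $\mathcal S_X$, and give no rate for the distance between subspaces. Ni and Huo (2024) extend the underlying concentration inequality to other kernel statistics.

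Sheng and Yin (2013, 2016) and Chen, Yuan and Yin (2019) use dCov to estimate the central subspace. The root-$N$ theory in that line of work assumes that the parts of $X$ inside and outside the subspace are independent. The definition of $\mathcal S_X$ needs no such structure, and we do not impose it. We know of no published optimal rate for $\mathcal S_X$.

### 1.2 Existing Results on Projections and Pointwise Rates

Bélisle, Massé and Ransford (1997) and Cuesta-Albertos, Fraiman and Ransford (2007) study the directions in which two laws have equal projections. Under Carleman's condition, moment polynomials control these directions. Without it, distinct laws can agree on an open set of directions. We use both ideas, together with the functions of Ingham (1934).

Lower bounds for a fixed distribution appear in Devroye (1983) and Antos, Györfi and Kohler (2000). Bousquet et al. (2021) prove a trichotomy of such rates in classification. We borrow from this literature the device of placing one obstruction at each of a sparse sequence of sample sizes. Our main new construction turns the axis of a strip by an angle of order $1/K$, and the independent direction with it, while changing the law by only $K^{-cK}$.

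Singular estimating equations slow down the usual estimators (Sargan, 1983). Lee and Liao (2018) recover the root-$N$ rate when the form of the singularity is known. Heinrich and Kahn (2015) recover it pointwise in finite mixtures by model selection. Our estimator combines such a selection step with *deflation* of singular roots (see Hauenstein, Mourrain and Szanto, 2016), using a maximal-rank argument adapted from Wilkie (1996).

### 1.3 Summary of Main Contributions

All statements assume that $p\ge2$ and that $\mathcal I_X$ is linear.

1. Two coordinates with sufficiently heavy two-sided tails rule out every rate, even with known marginals (Theorem 3.2).
2. With at most one unbounded direction and tail exponent $\alpha<1$, the optimal rate is $\log\log N/\log N$ (Theorems 3.3 and 3.5).
3. Under Carleman's condition the optimal rate is $N^{-1/2}$. For regular radial envelopes, one integral decides between this rate and none (Corollary 3.7).
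4. Backward elimination S²D²R attains no polynomial rate over the bounded laws (Example 4.2).

Section 2 gives the constructions and estimators, Section 3 the rates, and Section 4 examples. Section 5 concludes. Proofs are in the appendix.

### 1.4 Notations

- **Subspace distance:** $\Delta(\mathcal S,\mathcal S')=\|P_{\mathcal S}-P_{\mathcal S'}\|$ in operator norm, where $P_{\mathcal S}$ is the orthogonal projection. This is $\Delta_m$ in [NYKH].
- **Fourier transform:** $\widehat g(\xi)=\int e^{-i\xi^Tx}g(x)\,dx$, and likewise for measures. Also $\operatorname{sinc}t=\sin t/t$.
- **Null directions:** $\mathcal Z(g)=\{u:\widehat g(tu)=0\text{ for all }t\in\mathbb R\}$.
- **Weighted norm:** $\|\sigma\|_\alpha=\int e^{\|x\|^\alpha}d|\sigma|(x)$ for $0<\alpha<1$, with functions viewed as densities. It satisfies $\|\sigma*\sigma'\|_\alpha\le\|\sigma\|_\alpha\|\sigma'\|_\alpha$.
- **Planar frame:** $u_\theta=(\cos\theta,\sin\theta)^T$ and $n_\theta=(-\sin\theta,\cos\theta)^T$, padded with zeros in $\mathbb R^p$.
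- **Other:** $b_N=\log\log N/\log N$. The inequality $Y\le y$ is coordinatewise. Positive constants $c,C$ may change between lines.

## 2 Methodology

### 2.1 Classes of Distributions and Their Rates

Fix $p\ge2$ and $q\ge1$. We observe $N$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)$. Results for $\mathcal S_Y$ follow by symmetry when $q\ge2$.

**Assumption 2.1 (Linearity).** The set $\mathcal I_X$ is a linear subspace.

The vectors $u$ for which $u^TX$ is essentially bounded form a subspace. Its codimension $h(X)$ is the *number of unbounded directions*. Let $\mathcal P(h,\alpha)$ consist of the laws satisfying Assumption 2.1, $h(X)\le h$, and $\mathbb E e^{c\|X\|^\alpha}<\infty$ for some $c>0$.

*Carleman's condition* means that all moments of $X$ are finite and $\sum_{k\ge1}(\mathbb E\|X\|^{2k})^{-1/(2k)}=\infty$. By Carleman's theorem, the law of each $u^TX$ is then determined by its moments.

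**Definition 2.2.** A positive sequence $a_N\to0$ is *attainable* on a class if some estimator satisfies $\Delta(\widehat{\mathcal S}_N,\mathcal S_X)=O_P(a_N)$ under every law in the class. It is *optimal* if, in addition, no sequence of order $o(a_N)$ is attainable.

### 2.2 Distributions with a Prescribed Target Subspace

Fix $1\le d\le p-1$ and put $\mathcal S_\theta=\operatorname{span}(n_\theta,e_3,\dots,e_{d+1})$. Then $\Delta(\mathcal S_\theta,\mathcal S_{\theta'})=|\sin(\theta-\theta')|$.

Let $\nu$ be any law on $\mathbb R^q$ other than a point mass. Choose a function $\zeta$ with $|\zeta|\le1$, $\int\zeta\,d\nu=0$ and $\int\zeta^2d\nu>0$. Let $\eta$ be a smooth even probability density supported in $[-\rho,\rho]$. For a real, even, integrable function $G$ on $\mathbb R^2$ with $\int G=0$, define
$$g_G(x)=c_0\Big[G(x_1,x_2)\prod_{i=3}^p\eta(x_i)+\sum_{k=3}^{d+1}\partial_k^{2k+1}\prod_{i=1}^p\eta(x_i)\Big].$$
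The constants $\rho,c_0>0$ are chosen in each application.

**Lemma 2.3.** *Let $\mu$ be a probability law with $|g_G|\,dx\le\mu$. Then*
$$P_G=\mu\otimes\nu+(g_G\,dx)\otimes(\zeta\nu)$$
*is a probability law with marginals $\mu$ and $\nu$. If $\mathcal Z(G)=\mathbb Ru_\theta$, then $P_G$ satisfies Assumption 2.1 and $\mathcal S_X=\mathcal S_\theta$.*

The functions $G$ are built from the next two lemmas.

**Lemma 2.4 (Ingham).** *Let $W\ge0$ be nondecreasing with $\int_1^\infty W(r)r^{-2}dr<\infty$. For every $\lambda>0$ there is an even continuous probability density, supported in $[-\lambda,\lambda]$ and positive at $0$, whose characteristic function $\phi$ is integrable and satisfies $0\le\phi(s)\le Ce^{-W(|s|)}$.*

**Lemma 2.5.** *Let $0<\alpha<1$ and $\lambda>0$. There are $R,\delta>0$ and real even measures $\sigma,\sigma_K,\widetilde\sigma_K$ on $\mathbb R$, of finite $\alpha$-norm, such that for all large integers $K$:*

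1. *$\widehat\sigma(t)=1$ for $|t|\ge\lambda$, and $\|\sigma_K-\sigma\|_\alpha\to0$ as $K\to\infty$;*
2. *$\sigma_K$ is supported in $[-RK,RK]$;*
3. *the Fourier transform of $\widetilde\sigma_K$ vanishes near $0$, and $\|\widetilde\sigma_K-\sigma_K\|_\alpha\le K^{-\delta K}$.*

The rate $b_N$ arises as the order of $1/K$ when $K^{-\delta K}=1/N$.

### 2.3 The Estimators

We start with a pilot estimate modelled on the numerical independence sets of [NYKH]. To avoid moment conditions, it uses the criterion
$$D(u)=\sup_{t,y}\big|\operatorname{Cov}(1\{u^TX\le t\},1\{Y\le y\})\big|$$
and its sample version $D_N$. Let $\mathcal K_N$ be the closure of $\{u\in S^{p-1}:D_N(u)\le N^{-1/4}\}$. Let $\widetilde{\mathcal I}_N$ be a subspace whose unit sphere is nearest to $\mathcal K_N$ in Hausdorff distance, with $\widetilde{\mathcal I}_N=\{0\}$ if $\mathcal K_N$ is empty.

We refine the pilot by searching for a nonsingular system of estimating equations. For $0<m<p$, a *chart* is a $p\times m$ matrix $U(v)$ in which $m$ specified rows form the identity. Its other $n=m(p-m)$ entries form the vector $v$. Every $m$-dimensional subspace equals $\operatorname{span}U(v)$ in some chart, and $v$ is then unique. For a multi-index $\gamma$, put
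$$\Psi_{\gamma,y}(\xi)=\mathbb E\big[X^\gamma e^{i\xi^TX}\big(1\{Y\le y\}-\Pr(Y\le y)\big)\big].$$
The *generators* are the coordinates of $v$ and the real and imaginary parts of $\Psi_{\gamma,y}(U(v)z)$, for all $\gamma$, $y\in\mathbb Q^q$ and $z\in\mathbb Q^m$.

Version I of the algorithm uses only these generators. Version II also uses the entries of $\Pi$, which for $h(X)=1$ is the rank-one orthogonal projection with $(I-\Pi)X$ bounded. Its estimate $\Pi_N$ is the projection onto the observation $X^{(i)}$ of largest norm.

A *candidate* consists of:

- a chart $U$;
- an $n$-tuple $F$ of polynomials in the generators with rational coefficients;
- a closed ball $\mathbb B\subset\mathbb R^n$ with rational center and radius;
- a rational $n\times n$ matrix $A$ and an integer $k\ge1$.

For each $m$, fix an enumeration of the candidates. Write $F_N$ for the plug-in estimate of $F$.

**Algorithm 1.**

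- **Step 0.** Set $m=\dim\widetilde{\mathcal I}_N$. If $m\in\{0,p\}$, return $\widetilde{\mathcal I}_N^\perp$.
- **Step 1.** Among the first $N$ candidates, find the earliest that passes three tests.
  - (a) $\sup_{\mathbb B}\|I-A\nabla F_N\|\le1/2$, and $F_N$ has a zero $v_N\in\mathbb B$.
  - (b) Each normalized column of $U(v_N)$ is within $(\log N)^{-1/2}$ of $\mathcal K_N$.
  - (c) If $F$ involves $\Pi$, then $\max_i\|X^{(i)}\|\ge1/(kb_N)$.
- **Step 2.** Return $(\operatorname{span}U(v_N))^\perp$, or $\widetilde{\mathcal I}_N^\perp$ if no candidate passes.

The algorithm needs neither $\alpha$ nor $\dim\mathcal S_X$. Its purpose is to show that the lower bounds are attained. We do not claim that it is computationally efficient.

## 3 Convergence Analysis

### 3.1 Consistency

**Proposition 3.1.** *Under Assumption 2.1, $\Delta(\widetilde{\mathcal I}_N^\perp,\mathcal S_X)\to0$ in probability.*

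### 3.2 Lower Bounds

Throughout this subsection, $d$ and $\nu$ are arbitrary as in Section 2.2, and $\widehat{\mathcal S}_N$ is an arbitrary estimator. Each law produced satisfies Assumption 2.1, $\dim\mathcal S_X=d$ and $Y\sim\nu$.

**Theorem 3.2 (Two unbounded directions).** *Let $w\ge0$ be nondecreasing with $\int_1^\infty w(r)r^{-2}dr<\infty$. Let $\mu$ be a probability law such that, for some $\rho>0$,*
$$\mu(dx)\ge e^{-w(|x_1|+|x_2|)}\,1\{|x_i|\le\rho\text{ for all }i\ge3\}\,dx.\tag{3.1}$$
*For every positive sequence $a_N\to0$, there is a law with $X\sim\mu$ under which*
$$\limsup_{N\to\infty}\Pr\big(\Delta(\widehat{\mathcal S}_N,\mathcal S_X)>a_N\big)=1.$$

**Theorem 3.3 (One unbounded direction).** *Let $0<\alpha<1$. For every positive sequence $a_N=o(b_N)$, there is a law in $\mathcal P(1,\alpha)$ under which*
$$\limsup_{N\to\infty}\Pr\big(\Delta(\widehat{\mathcal S}_N,\mathcal S_X)>a_N\big)\ge\tfrac12.$$

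**Proposition 3.4.** *Suppose that the probability law $\mu$ dominates a positive multiple of Lebesgue measure near $0$. There are $c>0$ and a law with $X\sim\mu$ under which $\limsup_N\Pr(\Delta(\widehat{\mathcal S}_N,\mathcal S_X)>cN^{-1/2})\ge1/4$.*

For a binary response, $\mathcal I_Y$ is linear as well. The separation condition of [NYKH] does not exclude these examples either. Under a fixed law with finite first moments, dCov is continuous and positive on the unit sphere of $\mathcal S_X$, so it is bounded below there.

### 3.3 Matching Upper Bounds

**Theorem 3.5.** *Suppose that Assumption 2.1 holds. No condition on $Y$ is needed.*

1. *Under Carleman's condition, Version I of Algorithm 1 has error $O_P(N^{-1/2})$.*
2. *Under every law in $\mathcal P(1,\alpha)$, for any $\alpha>0$, Version II has error $O_P(b_N)$.*

**Theorem 3.6 (Trichotomy).** *On $\mathcal P(h,\alpha)$:*

1. *if $h=0$ or $\alpha\ge1$, the optimal rate is $N^{-1/2}$;*
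2. *if $h=1$ and $\alpha<1$, the optimal rate is $\log\log N/\log N$;*
3. *if $h\ge2$ and $\alpha<1$, no rate is attainable.*

**Corollary 3.7 (Tail threshold).** *Let $w\ge0$ be nondecreasing with $t\mapsto w(e^t)$ convex. Let $\mu$ have a density $f$ with*
$$C^{-1}e^{-Cw(\|x\|)}\le f(x)\le Ce^{-w(\|x\|)/C}.$$
*Consider the laws that satisfy Assumption 2.1 and have marginals $\mu$ and $\nu$, where $\nu$ is not a point mass. If $\int_1^\infty w(r)r^{-2}dr=\infty$, the optimal rate is $N^{-1/2}$. Otherwise no rate is attainable.*

## 4 Illustrative Examples

**Example 4.1 (Tails).** Let $X$ have density proportional to $\exp(-\|x\|/\log^s(e+\|x\|))$, where $s\ge0$. By Corollary 3.7, the optimal rate is $N^{-1/2}$ for $s\le1$, and there is no rate for $s>1$.

The independent $t(2)$ predictors in Example 4.5 of [NYKH] satisfy (3.1) with $w(r)=C+6\log(1+r)$. For this design, no method has a rate valid for all binary responses satisfying Assumption 2.1.

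**Example 4.2 (Backward elimination).** Let $k\ge3$ be odd and let $X$ be uniform on the unit disc. Let $Y\in\{\pm1\}$ satisfy $\mathbb E(Y\mid X)=\pi\,\partial_1^k\psi(X)$. Here $\psi\ge0$ is a nonzero smooth radial function supported in the disc, scaled so that $|\pi\,\partial_1^k\psi|\le1$. Then Assumption 2.1 holds and $\mathcal S_X=\mathbb Re_1$.

The first step of backward elimination finds a unit vector $u^{(N)}$ that globally minimizes the unbiased estimate of squared dCov. We show that
$$N^{1/(2k)}\,|e_1^Tu^{(N)}|\ \xrightarrow{d}\ |Z|^{1/k},$$
where $Z$ is a nondegenerate centered Gaussian variable. Whatever the stopping threshold, the output has error $|e_1^Tu^{(N)}|$ or $1$. Since $k$ is arbitrary, backward elimination attains no polynomial rate over the bounded laws.

## 5 Conclusion

Under linearity, the consistency guarantee for the target subspace can be improved to the pointwise rate $N^{-1/2}$, and boundedness can be relaxed to Carleman's condition. For stretched-exponential tails, one unknown unbounded direction reduces the optimal rate to $\log\log N/\log N$, and two leave only consistency. It remains open whether a practical sequential method can attain the optimal rates.

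## Appendix

Appendix A proves the lemmas of Section 2, and Appendix B proves consistency. Appendices C–E prove the lower bounds. Appendices F and G prove the upper bounds and their consequences, and Appendix H treats Example 4.2.

### A Proofs for Section 2

**Proof of Lemma 2.3.** Positivity follows from $|\zeta|\le1$. The marginals are correct because $\int g_G=\int\zeta\,d\nu=0$.

The characteristic function of $(u^TX,Y)$ at $(t,s)$ differs from the product of its marginal characteristic functions by $\widehat{g_G}(-tu)\int e^{is^Ty}\zeta\,d\nu$. The second factor is not identically zero, so $\mathcal I_X=\mathcal Z(g_G)$.

The real and imaginary parts of $\widehat{g_G}(tu)/c_0$ are
$$\widehat G(tu_1,tu_2)\prod_{i\ge3}\widehat\eta(tu_i)\qquad\text{and}\qquad\sum_{k=3}^{d+1}(-1)^k(tu_k)^{2k+1}\prod_{i\ge1}\widehat\eta(tu_i).$$
Both products of factors $\widehat\eta$ are entire in $t$ and equal $1$ at $0$, so their zeros are isolated. Hence $u\in\mathcal I_X$ exactly when $(u_1,u_2)\in\mathcal Z(G)$ and $u_3=\dots=u_{d+1}=0$. ∎

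**Proof of Lemma 2.4.** Put $m_i=\lceil W(2^{i+1})\rceil+1$. The integral condition gives $\sum_im_i2^{-i}<\infty$. Choose $j$ with $2\pi\sum_{i\ge j}m_i2^{-i}\le\lambda$, and set
$$\phi(s)=\prod_{i\ge j}\operatorname{sinc}(\pi s/2^i)^{2m_i}.$$
This is the characteristic function of a sum of independent uniform variables, and the sum lies in $[-\lambda,\lambda]$. Since $\phi$ is nonnegative and integrable, the density is continuous and positive at $0$. If $2^i\le|s|<2^{i+1}$ with $i\ge j$, the $i$th factor is at most $\pi^{-2m_i}\le e^{-W(|s|)}$. The constant $C$ covers $|s|<2^j$. ∎

**Proof of Lemma 2.5.** *Step 1: the measure $\sigma$.* Fix $\beta\in(\alpha,1)$. Take $\phi$ from Lemma 2.4 with $W(r)=2r^\beta$ and support radius $\lambda/8$. Put
$$\kappa(s)=\phi(s)^2\,\frac{\sin(3\lambda s/4)}{\pi s},\qquad\sigma=\delta_0-\kappa\,ds,$$
where $\delta_0$ is the unit mass at $0$. The function $\widehat\kappa$ is the convolution of $1_{[-3\lambda/4,3\lambda/4]}$ with a probability density on $[-\lambda/4,\lambda/4]$. So $\widehat\sigma=0$ on $[-\lambda/2,\lambda/2]$, and $\widehat\sigma(t)=1$ for $|t|\ge\lambda$. As $\phi'$ is bounded, $|\kappa|+|\kappa'|\le C\phi$. Thus $\kappa$ and $\kappa'$ have finite $\beta$-norm.

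*Step 2: compact support and vanishing moments.* Let $\omega_n$ be the probability density proportional to $\operatorname{sinc}^{2n}$, and let $\chi_n$ be its characteristic function. Then $|\chi_n|\le1$, $\chi_n$ is supported in $[-2n,2n]$, and $\chi_n\to1$ pointwise. Hence $\|\chi_n\sigma-\sigma\|_\alpha\to0$. By analytic continuation, for complex $z$,
$$\widehat{\chi_n\sigma}(z)=\int_{|t|\ge\lambda/2}\widehat\sigma(t)\,\omega_n(z-t)\,dt.$$

Choose $r\in(0,1]$ so small that, for $|z|\le r$ and real $|t|\ge\lambda/2$, we have $|\operatorname{sinc}z|\ge1/2$ and $|\operatorname{sinc}(z-t)|\le1-c$. The integrals $\int|\operatorname{sinc}(z-t)|^2dt$ are bounded for $|z|\le r$, and $\int\operatorname{sinc}^{2n}\ge cn^{-1/2}$. Therefore $|\widehat{\chi_n\sigma}|\le e^{-cn}$ on this disc for large $n$.

Let $Q$ be the Taylor polynomial of order $K-1$ at $0$ of $\widehat{\chi_n\sigma}/\operatorname{sinc}^K$. It is real and even. By Cauchy's estimate, its coefficients have modulus at most $e^{-cn}(2/r)^K$. For $j<K$, the function $z^j\operatorname{sinc}^Kz=\sin^jz\,\operatorname{sinc}^{K-j}z$ is the transform of a complex measure on $[-K,K]$ of total variation at most $1$. So $Q\operatorname{sinc}^K$ is the transform of a real even measure $\pi_K$ on $[-K,K]$ with
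$$\|\pi_K\|_\alpha\le Ke^{-cn}(2/r)^Ke^{K^\alpha}.$$

Take $n=R_0K$, with the integer $R_0$ so large that this bound tends to $0$. Then $\sigma_K=\chi_n\sigma-\pi_K$ satisfies (1) and (2) with $R=2R_0$. Its transform is $O(z^K)$ at $0$, so its moments of orders $0,\dots,K-1$ vanish.

*Step 3: removing low frequencies.* Write $\kappa_\ell(s)=\kappa(s/\ell)/\ell$. Take $\ell=K^{(\beta-\alpha)/\alpha}$ and $\widetilde\sigma_K=\sigma_K-\sigma_K*\kappa_\ell$. Its transform vanishes for $|t|\le\lambda/(2\ell)$. Taylor's formula with integral remainder and the vanishing moments give
$$\|\sigma_K*\kappa_\ell\|_\alpha\le\frac{(RK)^K}{K!}\|\sigma_K\|_\alpha\|\kappa_\ell^{(K)}\|_\alpha\le C^K\|\kappa_\ell^{(K)}\|_\alpha.$$
Since $\kappa=\kappa*\kappa_{1/2}$, we have $\kappa^{(K)}=\kappa*(\kappa_{1/2}')^{*K}$, and so $\|\kappa^{(K)}\|_\beta\le C^K$. Also $\ell^\alpha s^\alpha-s^\beta\le K^\beta$ for $s\ge0$, as one sees by separating $s\le K$ from $s>K$. Hence $\|\kappa_\ell^{(K)}\|_\alpha\le\ell^{-K}C^Ke^{K^\beta}$. This proves (3) with $\delta=(\beta-\alpha)/(2\alpha)$. ∎

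### B Proof of Proposition 3.1

Put $\mathcal K=\mathcal I_X\cap S^{p-1}$. Products of half-spaces and orthants form a Vapnik–Chervonenkis class, so $\sup_u|D_N(u)-D(u)|=O_P(N^{-1/2})$. With probability tending to one,
$$\mathcal K\subseteq\mathcal K_N\subseteq\operatorname{cl}\{u\in S^{p-1}:D(u)\le2N^{-1/4}\}.\tag{B.1}$$

Suppose that $u_j\to u$ and $D(u_j)\to0$. By dominated convergence, the covariance defining $D(u)$ vanishes whenever $t$ is not an atom of $u^TX$. Thus $u\in\mathcal I_X$. It follows that the compact sets on the right of (B.1) decrease to $\mathcal K$.

If $\mathcal K$ is empty, these sets are eventually empty. Otherwise $\mathcal K_N\to\mathcal K$ in Hausdorff distance, in probability. The unit sphere of $\widetilde{\mathcal I}_N$ is at most twice as far from $\mathcal K$ as $\mathcal K_N$ is. Finally, $\Delta$ is at most the Hausdorff distance between unit spheres and is unchanged by taking complements. ∎

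### C Proof of Theorem 3.2

*Step 1: prescribing a sector of zeros.* Put $f_0=e^{-w(|x_1|+|x_2|)}$, which is integrable on $\mathbb R^2$ by (3.1). For a closed interval $J\subseteq[0,1]$, let $\Gamma_J=\bigcup_{\theta\in J}\mathbb Ru_\theta$.

Given $\xi\notin\Gamma_J$, apply Lemma 2.4 with $W(r)=w(2r)$ and with $\lambda$ so small that the squares $\pm\xi+[-\lambda,\lambda]^2$ miss $\Gamma_J$. A small positive multiple of $\cos(\xi^Tx)\phi(x_1)\phi(x_2)$ is even and bounded in modulus by $f_0$. Its transform is continuous, nonnegative, zero on $\Gamma_J$ and positive at $\xi$.

Countably many of the open sets where these transforms are positive cover $\mathbb R^2\setminus\Gamma_J$. Summing the corresponding functions with weights $2^{-i}$, $i\ge1$, gives an even function $G_J$ with
$$|G_J|\le f_0,\qquad\widehat{G_J}\ge0,\qquad\{\widehat{G_J}=0\}=\Gamma_J.$$

*Step 2: a random law.* Put $J_0=[0,1]$. Cut $J_{j-1}$ into $2j+1$ equal closed intervals, and let $J_j$ be one of the $j+1$ odd-numbered ones, chosen uniformly. Its length $r_j$ is deterministic. Let $\theta$ be the common point of all the $J_j$.

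Choose $N_1<N_2<\cdots$ with $a_N<r_j/4$ for $N\ge N_j$, and set
$$G=\sum_{j\ge0}\frac{2^{-j-1}}{N_{j+1}}\,G_{J_j}.$$
Then $|G|\le f_0$ and $\mathcal Z(G)=\bigcap_j\Gamma_{J_j}=\mathbb Ru_\theta$. For a small fixed $c_0$, Lemma 2.3 defines a law with marginals $\mu,\nu$ for $G$ and for each of its partial sums. Under $P_G$, Assumption 2.1 holds and $\mathcal S_X=\mathcal S_\theta$.

*Step 3: the sample does not reveal $J_j$.* Let $N_j\le N<N_{j+1}$, and let $G'$ be the sum of the terms with index below $j$. The total variation distance between $P_G^N$ and $P_{G'}^N$ is at most $CN\int|G-G'|\le C2^{-j}$.

Condition on $J_0,\dots,J_{j-1}$, which determine $G'$. For each possible value $J$ of $J_j$, consider the event that $\Delta(\widehat{\mathcal S}_N,\mathcal S_\vartheta)\le a_N$ for some $\vartheta\in J$. These $j+1$ events are disjoint, because subspaces from different intervals are at distance at least $r_j/2>2a_N$. Their average probability under $P_{G'}^N$ is at most $1/(j+1)$. Averaging over the intervals,
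$$\mathbb E\,P_G^N\big(\Delta(\widehat{\mathcal S}_N,\mathcal S_\theta)\le a_N\big)\le\frac1{j+1}+C2^{-j}.$$
The right side tends to $0$ as $N\to\infty$. By Fatou's lemma, the probability inside has lower limit $0$ for almost every choice of the intervals. ∎

### D Proof of Theorem 3.3

Let $\mathcal E$ be the Banach space of real even functions $G$ on $\mathbb R^2$ with $\int G=0$ and $\|G\|_\alpha<\infty$. Take $\rho=1$, and take $c_0$ so small that $\int|g_G|\le1$ whenever $\|G\|_\alpha\le1$. For such $G$, define $P_G$ by Lemma 2.3 with the marginal
$$\mu_G=|g_G|\,dx+\Big(1-\int|g_G|\Big)\operatorname{Unif}[-1,1]^p.$$
Then $\|\mu_G\|_\alpha<\infty$, and
$$\operatorname{TV}(P_G^N,P_{G'}^N)\le CN\|G-G'\|_\alpha.\tag{D.1}$$

For $B\ge1$, let $\mathcal G(\theta,B)$ consist of the $G\in\mathcal E$ with two properties:

- $G$ is supported in the strip $\{|u_\theta^Tx|\le B\}$;
- $\widehat G$ vanishes on $\{|n_\theta^T\xi|\le\lambda\}$ for some $\lambda>0$, which we call a *gap* of $G$.

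*Step 1: turning the strip.* Fix $\varepsilon>0$ and $G\in\mathcal G(\theta,B)$ with gap $\lambda$, and apply Lemma 2.5. For a measure $\omega$ on $\mathbb R$, write $\omega^\vartheta$ for its image under $s\mapsto sn_\vartheta$. This image has the same $\alpha$-norm, and its transform is $\widehat\omega(n_\vartheta^T\xi)$. In particular, $\sigma^\theta*G=G$.

Put $G_{[K]}=G\,1\{\|x\|\le K\}$, $\tau=\varepsilon/((R+1)K)$ and $\theta'=\theta+\tau$. Define
$$H=\widetilde\sigma_K^{\theta}*\sigma_K^{\theta'}*G_{[K]},\qquad H'=\sigma_K^{\theta}*\widetilde\sigma_K^{\theta'}*G_{[K]}.$$
On the support of $G_{[K]}$, both $|u_\theta^Tx|$ and $|u_{\theta'}^Tx|$ are at most $B+K\tau$. In each convolution, the factor $\widetilde\sigma_K$ moves mass parallel to the intended strip and supplies a gap. The factor $\sigma_K$ moves mass across that strip by at most $RK\tau$. Hence
$$H\in\mathcal G(\theta,B+\varepsilon),\qquad H'\in\mathcal G(\theta',B+\varepsilon).$$

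Translations are continuous in the weighted norm, so dominated convergence gives $\sigma^{\theta'}*G\to\sigma^\theta*G=G$ as $K\to\infty$. Lemma 2.5 and submultiplicativity then yield
$$\|H-G\|_\alpha\to0,\qquad\|H'-G\|_\alpha\to0,\qquad\|H-H'\|_\alpha\le CK^{-\delta K}.$$
Take $K=\lceil3/(\delta b_N)\rceil$, so that $K^{-\delta K}=N^{-3+o(1)}$. By (D.1) and $a_N=o(b_N)$, if $\|G\|_\alpha<1$ then
$$\operatorname{TV}(P_H^N,P_{H'}^N)\to0,\qquad\tau\to0,\qquad\tau/a_N\to\infty.\tag{D.2}$$

*Step 2: removing other independent directions.* Let $G\in\mathcal G(\theta,B)$ have gap $\lambda$. Take $\phi$ from Lemma 2.4 with $W(r)=2r^\alpha$ and support radius $\lambda/4$. Put
$$G^*(x)=\cos(\lambda n_\theta^Tx/2)\,\phi(n_\theta^Tx)\,\eta(u_\theta^Tx).$$
Its transform is supported where $\lambda/4\le|n_\theta^T\xi|\le3\lambda/4$, and $\widehat G=0$ there. Since $\widehat\eta$ has isolated zeros and $\widehat\eta(0)=1$, we have $\mathcal Z(G^*)=\mathbb Ru_\theta$. So for every $t\ne0$,
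$$G+tG^*\in\mathcal G(\theta,B),\qquad\mathcal Z(G+tG^*)=\mathbb Ru_\theta.$$

*Step 3: iteration.* We construct functions $G_j\in\mathcal G(\theta_j,2-2^{-j})$, integers $N_j\ge j$, and nested closed balls $\mathcal B_j\subset\mathcal E\times\mathbb R$. The ball $\mathcal B_j$ has center $(G_j,\theta_j)$ and positive radius at most $2^{-j}$. For $j\ge1$, every $(G,\theta)\in\mathcal B_j$ will satisfy:

- (i) $P_G^{N_j}\big(\Delta(\widehat{\mathcal S}_{N_j},\mathcal S_\theta)>a_{N_j}\big)\ge1/2-1/j$;
- (ii) $u_\vartheta\notin\mathcal Z(G)$ whenever $|\sin(\vartheta-\theta_j)|\ge1/j$.

Start with $G_0=0$, $\theta_0=0$ and the unit ball. At stage $j$, apply Step 1 to $(G,\theta)=(G_{j-1},\theta_{j-1})$ with $\varepsilon=2^{-j}$. By (D.2), we can choose $N=N_j\ge j$ so that $(H,\theta)$ and $(H',\theta')$ are interior to $\mathcal B_{j-1}$, the total variation distance is at most $1/(2j)$, and $\sin\tau>4a_N$.

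The events $\{\Delta(\widehat{\mathcal S}_N,\mathcal S_\theta)\le2a_N\}$ and $\{\Delta(\widehat{\mathcal S}_N,\mathcal S_{\theta'})\le2a_N\}$ are then disjoint. So for one of the two pairs, its own event has probability at most $1/2+1/(4j)$ under its own law. By (D.1), property (i) holds on a neighborhood of that pair.

Step 2 gives $(G_j,\theta_j)$ in the interior of this neighborhood and of $\mathcal B_{j-1}$, with $\mathcal Z(G_j)=\mathbb Ru_{\theta_j}$. The function $\vartheta\mapsto\sup_t|\widehat{G_j}(tu_\vartheta)|$ is lower semicontinuous and positive on the compact set of directions in (ii), so it is bounded below there. Since $|\widehat G-\widehat{G_j}|\le\|G-G_j\|_\alpha$, a small enough ball $\mathcal B_j$ satisfies all the requirements.

*Step 4: the limit.* Let $(G,\theta)$ be the common point of the balls. The transforms converge uniformly, so $\widehat G(tu_\theta)=\lim_j\widehat{G_j}(tu_{\theta_j})=0$. Together with (ii), this gives $\mathcal Z(G)=\mathbb Ru_\theta$. Thus $P_G$ satisfies Assumption 2.1 with $\mathcal S_X=\mathcal S_\theta$.

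The limit $G$ is supported in $\{|u_\theta^Tx|\le2\}$. Hence $u_\theta^TX,X_3,\dots,X_p$ are bounded, and $P_G\in\mathcal P(1,\alpha)$. Property (i) for all $j$ completes the proof. ∎

### E Proof of Proposition 3.4

Take $G_\theta=(n_\theta^T\nabla)^2[\eta(x_1)\eta(x_2)]$, for which $\mathcal Z(G_\theta)=\mathbb Ru_\theta$. For small $\rho$ and $c_0$, the density of $P_{G_\theta}$ relative to $\mu\otimes\nu$ is at least $1/2$ and is uniformly Lipschitz in $\theta$. The $\chi^2$ divergence between the laws at $\theta$ and $\theta+\tau$ is therefore at most $C\tau^2$.

For $\tau=3cN^{-1/2}$ with $c$ small, the $N$-fold products are within $1/2$ in total variation, and $\sin\tau>2\tau/3$. Let $e_N(\theta)$ be the probability under $P_{G_\theta}^N$ that the error exceeds $\tau/3$. Then $e_N(\theta)+e_N(\theta+\tau)\ge1/2$. So the average of $e_N$ over its period $[0,\pi]$ is at least $1/4$. The reverse Fatou lemma gives a $\theta$ with $\limsup_Ne_N(\theta)\ge1/4$. ∎

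### F Proof of Theorem 3.5

By Proposition 3.1, Step 0 finds $m=\dim\mathcal I_X$ with probability tending to one. We may therefore assume $0<m<p$.

We use the inequality of Łojasiewicz (1959): if $f$ is real-analytic near a zero $u_0$, then $|f(u)|\ge c\operatorname{dist}(u,f^{-1}(0))^L$ near $u_0$ for some $c,L>0$.

Let $\mathcal M\supseteq\mathcal I_X$ be the common real zero set of the polynomials
$$T_{k,y}(u)=\operatorname{Cov}\big((u^TX)^k,1\{Y\le y\}\big),\qquad k\ge1,\ y\in\mathbb Q^q.$$
If $u\in\mathcal M$, then conditioning on $Y\le y$, for rational $y$ with $\Pr(Y\le y)>0$, does not change the moments of $u^TX$. If these moments determine its law, it follows that $u\in\mathcal I_X$. So one of three cases occurs:

- **Case 1:** $\mathcal M=\mathcal I_X$. This holds under Carleman's condition, and in particular for bounded $X$.
- **Case 2:** $\mathcal M\ne\mathcal I_X$, $h(X)=1$ and $\Pi\mathcal I_X\ne\{0\}$.
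- **Case 3:** $\mathcal M\ne\mathcal I_X$, $h(X)=1$ and $\Pi\mathcal I_X=\{0\}$. Here $\mathcal I_X=\mathcal M\cap\ker\Pi$, since $u^TX$ is bounded for $u\in\ker\Pi$.

*Step 1: a nonsingular system exists.* Choose a chart and $v_0$ with $\operatorname{span}U(v_0)=\mathcal I_X$. Let $\mathcal R$ be the $\mathbb Q$-algebra generated by the generators, with the entries of $\Pi$ included only in Case 3. All moments of $X$ are finite, so $\mathcal R$ consists of smooth functions and is closed under partial differentiation.

Choose $F_1,\dots,F_r\in\mathcal R$ that vanish at $v_0$ and have independent gradients there, with $r$ maximal. We claim that $r=n$.

Suppose that $r<n$. Order the coordinates so that $\det(\partial F_i/\partial v_j)_{i,j\le r}\ne0$ at $v_0$. The formula
$$Vf=\det\frac{\partial(F_1,\dots,F_r,f)}{\partial(v_1,\dots,v_{r+1})}$$
defines a smooth vector field that is nonzero at $v_0$ and maps $\mathcal R$ into itself. By maximality, $f\in\mathcal R$ and $f(v_0)=0$ imply $Vf(v_0)=0$. Hence $V^jf(v_0)=0$ for all $j$. Along the integral curve $v(s)$ through $v_0$, every such $f$ is therefore *flat*: all derivatives of $f(v(s))$ vanish at $s=0$.

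Put $u(s)=U(v(s))z$ with $z\in\mathbb Q^m$. For $z$ outside a proper subspace, $u'(0)\ne0$. The vector $u'(0)$ vanishes in the identity rows of the chart, so it is then not in $\mathcal I_X$. Thus
$$\operatorname{dist}(u(s),\mathcal I_X)\ge c|s|\quad\text{for small }s.\tag{F.1}$$

In Cases 1 and 3, apply Hilbert's basis theorem. It gives a finite sum $f$ of squares of the $T_{k,y}$, with $\|\Pi u\|^2$ added in Case 3, whose zero set is $\mathcal I_X$. The coefficients of $T_{k,y}$ are integer multiples of the generators $\Psi_{\gamma,y}(0)$, so $f(U(v)z)\in\mathcal R$. Hence $f(u(s))$ is flat. This contradicts (F.1) and the Łojasiewicz inequality.

In Case 2, write $\Pi=aa^T$ and choose $z$ so that also $a^Tu(0)\ne0$. For rational $t$ and $y$, the function $\Psi_{0,y}(tu(s))$ is flat. Its derivatives are continuous in $t$, so this holds for all real $t$. Taylor's formula gives, for every $k$ and all small $s$,
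$$|\Psi_{0,y}(tu(s))|\le C_k(1+|t|)^k|s|^k\qquad(t\in\mathbb R,\ y\in\mathbb Q^q).\tag{F.2}$$
Enumerate $\mathbb Q^q$ as $y_1,y_2,\dots$, and on the hyperplane $a^Tu=1$ define
$$f(u)=\sum_j2^{-j}\int\Psi_{0,y_j}(tu)\,\Psi_{0,y_j}(-tu)\,e^{-t^2}dt.$$
Write $u=a+x$ with $x\perp a$. Since $(I-\Pi)X$ is bounded, the product of the two factors $\Psi$ is entire in $x$ and bounded by $e^{C|t|\|\operatorname{Im}x\|}$. So $f$ is real-analytic. For real $u$ this product equals $|\Psi_{0,y_j}(tu)|^2$, so $f$ vanishes exactly at the points of $\mathcal I_X$ in the hyperplane.

By (F.2), $f(u(s)/a^Tu(s))=O(|s|^k)$ for every $k$. This again contradicts (F.1) and the Łojasiewicz inequality. Hence $r=n$ in all cases.

*Step 2: in Case 3 the sample contains a distant point.* Choose a unit vector $u\in\mathcal M\setminus\mathcal I_X$, and choose $t$ and $y\in\mathbb Q^q$ with $\Psi_{0,y}(tu)\ne0$. Every Taylor polynomial of $e^{itu^TX}$ is uncorrelated with $1\{Y\le y\}$. Therefore
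$$0<|\Psi_{0,y}(tu)|\le|t|^j\,\mathbb E\|X\|^j/j!\qquad(j\ge1).$$
It follows that $\mathbb E\|X\|^j\ge(2c_1j)^j$ for some $c_1>0$ and all $j\ge1$.

The tail assumption gives $\mathbb E\|X\|^{2j}\le e^{Cj\log j}$ for large $j$. By the Paley–Zygmund inequality, for large $j$,
$$\Pr(\|X\|\ge c_1j)\ge\frac{(\mathbb E\|X\|^j)^2}{4\,\mathbb E\|X\|^{2j}}\ge e^{-Cj\log j}.$$
For $j=\lfloor c_2/b_N\rfloor$ with $c_2$ small, this is at least $N^{-1/2}$. So test (c), with a large enough fixed $k$, is passed with probability tending to one.

*Step 3: behavior of a fixed candidate.* If $X$ is bounded, a candidate involving $\Pi$ eventually fails (c) and can be ignored. If $h(X)=1$, then
$$\|\Pi_N-\Pi\|\le C/\max_i\|X^{(i)}\|\to0.$$
The uniform law of large numbers gives $F_N\to F$ and $\nabla F_N\to\nabla F$ uniformly on $\mathbb B$, in probability. At a fixed point, $F_N-F=O_P(N^{-1/2})$ if $F$ does not involve $\Pi$. Otherwise it is $O_P(b_N)$ on the event that (c) holds.

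Call a candidate *valid* if some $v_*\in\mathbb B$ has $F(v_*)=0$ and $\operatorname{span}U(v_*)=\mathcal I_X$. Consider the sum of $\|F(v)\|$ and the distances from the normalized columns of $U(v)$ to $\mathcal I_X$. For an invalid candidate, this continuous function is bounded away from zero on $\mathbb B$. By Appendix B, tests (a) and (b) force its value at $v_N$ to be $o_P(1)$. So an invalid candidate passes with probability tending to zero.

If a valid candidate passes (a), then $v\mapsto v-AF_N(v)$ is $1/2$-Lipschitz on $\mathbb B$. Hence the zero $v_N$ is unique and
$$\|v_N-v_*\|\le2\|A\|\,\|F_N(v_*)\|.\tag{F.3}$$
The projection onto $\operatorname{span}U(v)$ is Lipschitz on $\mathbb B$. So a valid candidate has the claimed error on the event that it passes.

*Step 4: selection.* Take the system $F$ from Step 1. Choose a rational matrix $A$ and a rational ball $\mathbb B$, with $v_0$ in its interior, such that $\sup_{\mathbb B}\|I-A\nabla F\|\le1/4$. In Case 3, take $k$ from Step 2.

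With probability tending to one, $\sup_{\mathbb B}\|I-A\nabla F_N\|\le1/2$ and $v\mapsto v-AF_N(v)$ maps a small closed ball around $v_0$ into itself. Its fixed point is a zero of $F_N$, because $A$ is invertible. So (a) holds. Test (c) holds by Step 2 or is vacuous. Test (b) follows from (F.3), (B.1) and $b_N=o((\log N)^{-1/2})$.

This candidate thus passes with probability tending to one. Only finitely many candidates precede it, and Step 3 applies to each of them. ∎

### G Proofs of Theorem 3.6 and Corollary 3.7

An error of order $O_P(a_N')$, with $a_N'=o(r_N)$, exceeds $a_N=(a_N'r_N)^{1/2}$ with probability tending to zero. Taking $r_N=1$, $b_N$ or $N^{-1/2}$ converts the bounds of Section 3.2 into statements about attainable rates.

**Theorem 3.6.** Carleman's condition holds if $h=0$ or $\alpha\ge1$. So part 1 follows from Theorem 3.5 and from Proposition 3.4 with $\mu$ uniform on $[-1,1]^p$. Part 2 follows from Theorems 3.3 and 3.5. For part 3, apply Theorem 3.2 to the density proportional to $e^{-(|x_1|+|x_2|)^\alpha}$ on $\mathbb R^2\times[-1,1]^{p-2}$. ∎

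**Corollary 3.7.** If the integral converges, (3.1) holds with $\rho=1$ and the weight $C'+Cw(r+p)$. Theorem 3.2 then applies.

If it diverges, by Theorem 3.5 and Proposition 3.4 it suffices to verify Carleman's condition. The function $rw'(r)$, defined with the right derivative, is nondecreasing. It is unbounded, since otherwise $w=O(\log r)$. Hence $w(r)/\log r\to\infty$ and $\mathbb Ee^{w(\|X\|)/(2C)}<\infty$.

Rename $w/(2C)$ as $w$, and put $t_k=\inf\{r\ge1:rw'(r)\ge k\}$. The function $r^ke^{-w(r)}$ is nonincreasing beyond $t_k$, so $\mathbb E\|X\|^k\le Ct_k^k$. By Fubini's theorem,
$$\sum_{k\ge1}\frac1{t_k}=\int_1^\infty\frac{\#\{k:t_k\le r\}}{r^2}dr\ge\int_1^\infty\frac{rw'(r)-1}{r^2}dr=\int_1^\infty\frac{w(r)-w(1)-1}{r^2}dr=\infty.$$
Since $t_k$ is nondecreasing, the sum over even $k$ also diverges. ∎

### H Proof for Example 4.2

For $|\theta|\le1$, put $u=(\theta,\sqrt{1-\theta^2})^T$ and $T=u^TX$. Let $\Omega_N(\theta)$ be the unbiased estimate of the squared dCov $\mathcal V^2(T,Y)$, and put $\bar\psi(t)=\int\psi(t,s)\,ds$. Radial symmetry gives $\mathbb E[Yf(T)]=\theta^k\int f\,\bar\psi^{(k)}$ for continuous $f$. In particular, $\mathbb EY=0$.

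For any response with values $\pm1$, and an independent copy $(T',Y')$,
$$\mathcal V^2(T,Y)=-\mathbb E\big[|T-T'|(Y-\mathbb EY)(Y'-\mathbb EY)\big].\tag{H.1}$$
Here $\mathbb E[|t-T|Y]=2\theta^k\bar\psi^{(k-2)}(t)$. So $\mathcal V^2=a\theta^{2k}$ with $a=2\int(\bar\psi^{(k-1)})^2>0$, and $\mathcal I_X=\mathbb Re_2$.

Differentiating (H.1) with respect to the law identifies the linear term in the Hoeffding decomposition of the U-statistic $\Omega_N$. With $\ell=-4(\bar\psi^{(k-2)}-\mathbb E\bar\psi^{(k-2)}(X_1))$, we get
$$N\Omega_N(\theta)=aN\theta^{2k}+\sqrt N\,\theta^kZ_N(\theta)+R_N(\theta).$$
Here $Z_N(\theta)$ is the centered sum of the $Y^{(i)}\ell(u^TX^{(i)})$ divided by $\sqrt N$, and $R_N/N$ is the sum of the degenerate terms. The variable $Z_N(0)$ has a nondegenerate centered Gaussian limit.

The kernels are bounded and uniformly Lipschitz in $\theta\in[-1/2,1/2]$. By the variance formula for U-statistics, the increments of $Z_N$ and $R_N$ there have $L^2$ norm at most $C|\theta-\theta'|$. Summing over finer and finer partitions shows that their expected total variation on $[-\tau,\tau]$ is at most $C\tau$.

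The minimizer $\theta_N$ tends to $0$ in probability, since $\sup_\theta|\Omega_N-\mathcal V^2|\to0$ in probability for bounded data ([NYKH], Theorem 3.3). Choose $\tau_N\to0$ with $\Pr(|\theta_N|\le\tau_N)\to1$ and $\sqrt N\tau_N^k\to\infty$. With $s=\sqrt N\theta^k$, uniformly for $|\theta|\le\tau_N$,
$$N(\Omega_N(\theta)-\Omega_N(0))=as^2+sZ_N(0)+o_P(1)(1+|s|).$$
Since $k$ is odd, the value $s^*=-Z_N(0)/(2a)$ is in range with probability tending to one. Comparing $s_N=\sqrt N\theta_N^k$ with $s^*$ gives $a(s_N-s^*)^2\le o_P(1)(1+|s_N|+|s^*|)$. Hence $s_N=s^*+o_P(1)$, which is the claim. ∎
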